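# FREEZING AND BLENDING: SHORT PROOFS OF THE CATEGORICAL EXPRESSIVITY BARRIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A categorical equivariant network is built from layers that commute with restriction maps. Anonymous (2026) proved two main theorems about such networks, both valid at every depth and width. The affine barrier confines their nonlinearity to a computable subspace. The scalar-gate closure theorem describes exactly what richer gates can approximate on a graph. We derive both, at full strength, from two elementary lemmas. The first freezes a network into a natural affine map. It replaces two separate inductions and a computation of traces. The second blends finitely many affine maps, using their own errors as gates. It replaces regularized matrix inversion, diagonalization, and Dini's theorem by the triangle inequality and a finite subcover. The same argument gives the best approximation errors, and its description of the closure does not need finite holonomy.

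## 1 INTRODUCTION

At any one input, a scalar gate acts like multiplication by a constant. A gated network can therefore be viewed as a rule that chooses an affine map for each input. To learn what the network can express, we ask which affine maps are available and how freely the choice can vary.

Take a single edge with a real number on the edge and on each endpoint, identity restrictions between them, and the zero space at a bottom object. At the input $x_0$, the target $x^3$ agrees with the permitted linear map $x\mapsto x_0^2x$. Gates that see only the bottom object must make the same choice at every input, so they cannot follow the cubic. Gates that see $x$ can pass from one linear map to the next, favoring whichever is currently accurate.

These two observations suffice for the main theorems of Anonymous (2026), which we call the *source paper*. Our first lemma replaces a network by a natural affine map on all inputs at an object $a$ that agree at an object $b\le a$. The choice $b=\bot$ gives the affine barrier (source Theorem 3.2). The choice $b=a$ gives the bound on output directions (source Theorem I.1). Our second lemma builds a network that is everywhere almost as accurate as the best of finitely many affine maps. Compactness then gives the closure theorem (source Theorem 6.1).

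The theorems belong to the source paper, and both of our devices have precedents. Networks are treated as input-dependent affine maps by Balestriero & Baraniuk (2018). Our weights adapt the Schauder projection from fixed-point theory (Leray & Schauder, 1934). The contribution is the shorter derivation. Sections 2–5 quote no result from the source paper and no approximation theorem. Section 6 compares the proofs.

## 2 DIAGRAMS AND THE TWO LAYER CLASSES

We use the layer classes of the source paper, which build on Maruyama (2025).

Let $P$ be a finite poset. A *diagram* $Z$ consists of finite-dimensional real spaces $Z(a)$ and linear restrictions $r_{da}:Z(a)\to Z(d)$ for $d\le a$, compatible with identities and composition. A family of maps $F_a:X(a)\to Y(a)$ is *natural* if $r_{da}F_a=F_dr_{da}$ whenever $d\le a$.

Write $\mathrm{Aff}(X,Y)$ for the vector space of natural maps with affine components. Its elements have the form $L+c$, where $L\in\mathrm{Nat}_{\rm lin}(X,Y)$ is natural and linear, and $c$ is a *bias*: a family $c_a\in Y(a)$ with $r_{da}c_a=c_d$.

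**Bundles.** The diagram $J_d$ has $J_d(a)=\mathbb R$ if $d\le a$ and $J_d(a)=0$ otherwise, with identity restrictions between its nonzero spaces. The *bundle* of $U$ is
$$DU(a)=\bigoplus_{d\le a}U(d),$$
with restrictions that forget slots. Maps $\varphi_d:U(d)\to U'(d)$ define a natural *slotwise map* $\varphi_\downarrow:DU\to DU'$, which applies $\varphi_d$ in slot $d$.

**Definition 2.1 (Networks).** The class $\mathcal A_{\rm sc}$ is generated, under composition and concatenation $(F,G):X\to Y\oplus Y'$, by the following layers on arbitrary diagrams:

1. natural affine maps;
2. *gates*, meaning continuous natural maps of the form $z\mapsto\lambda_a(z)z$ with scalar multipliers $\lambda_a$;
3. slotwise maps with globally Lipschitz $\varphi_d$.

Suppose $P$ has a least element $\bot$, and fix a continuous $\alpha:\mathbb R\to\mathbb R$. The subclass $\mathcal A$ uses only gates with $\lambda_a=\alpha\circ s_a$, where $s:Z\to J_\bot$ is continuous and natural.

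The bundle lift $z\mapsto(r_{da}z)_{d\le a}$ is natural and linear, so it falls under item 1. The same holds for projections, inclusions of summands, and addition. Both classes are therefore closed under sums and direct sums of maps.

## 3 ONE FREEZING LEMMA FOR BOTH BARRIERS

Fix $b\le a$. A *$b$-fibre* in $Z(a)$ is a nonempty fibre of $r_{ba}$. Define the subspace
$$\mathsf T_b(Z)(a)=\sum_{d\not\le b}\ \sum_{\eta\in\mathrm{Nat}_{\rm lin}(J_d,Z)}\operatorname{im}\eta_a\ \subset Z(a).\tag{1}$$
For $b=\bot$, this is the *trace* $\mathsf T(Z)(a)$ of the source paper. For $b=a$, it is zero, because $J_d(a)=0$ when $d\not\le a$.

**Lemma 3.1 (Freezing).** *Let $N\in\mathcal A_{\rm sc}(X,Y)$ be built using gates whose multipliers $\lambda_a$ are constant on the $b$-fibres of their domains. For each $b$-fibre $S\subset X(a)$, there is $A\in\mathrm{Aff}(X,Y)$ such that*
$$N_a(x)-A_a(x)\in\mathsf T_b(Y)(a)\qquad\text{for all }x\in S.$$

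*Proof.* Write $\equiv$ for congruence modulo (1). Every natural map $F$ sends a $b$-fibre into a $b$-fibre, since $r_{ba}F_a=F_br_{ba}$. Every natural affine map $L+c$ respects $\equiv$, since $L\eta$ is again a natural linear map out of $J_d$. We induct on the construction of $N$, for all $X,Y,S$ at once.

An affine layer is its own replacement. A gate is replaced by $\lambda\,\mathrm{id}$, where $\lambda$ is the value of its multiplier on $S$.

For a slotwise map $\varphi_\downarrow:DU\to DU'$, the points of $S$ share their slots $u_d$ for $d\le b$. Put $v_d=\varphi_d(u_d)$ for $d\le b$ and $v_d=0$ otherwise. Replace the layer by the bias $c_t=(v_d)_{d\le t}$, $t\in P$. On $S$, the difference is supported in slots $d\not\le b$. A vector $v$ in such a slot lies in (1): it is the image of $1$ under the natural linear map $J_d\to DU'$ that places multiples of $v$ in slot $d$.

For a composite $G\circ F$, let $A$ replace $F$ on $S$, and let $B$ replace $G$ on the $b$-fibre containing $F_a(S)$. Then
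$$G_a(F_a(x))\equiv B_a(F_a(x))\equiv B_a(A_a(x))\qquad(x\in S).$$

For a concatenation, let $A,B$ replace $F,G$ on $S$. With $\iota_1,\iota_2$ the inclusions of the summands, $(F,G)=\iota_1F+\iota_2G\equiv\iota_1A+\iota_2B$ on $S$. □

**Theorem 3.2 (Affine barrier).** *Suppose $P$ has a least element, and let $\pi_a:Y(a)\to Y(a)/\mathsf T(Y)(a)$ be the quotient map. If $N$ belongs to $\mathcal A(X,Y)$, or is a pointwise limit of such networks, then for every $a$ the map $\pi_aN_a$ is affine on each fibre of $r_{\bot a}$. In particular, this holds for compact-open limits.*

*Proof.* A natural map $s:Z\to J_\bot$ satisfies $s_a=s_\bot r_{\bot a}$. Lemma 3.1 therefore applies with $b=\bot$, and on each fibre $\pi_aN_a$ equals an affine map $\pi_aA_a$. Pointwise limits of affine maps are affine. □

**Corollary 3.3 (Output directions).** *For any finite poset, $N\in\mathcal A_{\rm sc}(X,Y)$, and $x\in X(a)$, some $A\in\mathrm{Aff}(X,Y)$ satisfies $N_a(x)=A_a(x)$.*

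*Proof.* Take $b=a$. The fibres are single points, so every gate qualifies, and (1) is zero. □

## 4 GRAPH SYSTEMS AND THEIR AFFINE MAPS

Let $\Gamma$ be a finite connected loopless graph with at least one edge. Let $P$ consist of $\bot$, the vertices, and the edges, with $\bot<v<e$ when $v$ is an endpoint of $e$. From now on, $X$ and $Y$ are *orthogonal local systems*: they vanish at $\bot$, their other spaces are Euclidean, and each $r_{ve}$ is an isometric isomorphism.

Choose a spanning tree of the vertex–edge incidence graph, with root $o$. Put $V=X(o)$ and $W=Y(o)$. Following the tree gives isometries $\tau_a:V\to X(a)$ and $\sigma_a:W\to Y(a)$ for $a\ne\bot$. The *joint holonomy group* $H\subset O(V)\times O(W)$ is generated by the pairs
$$(\tau_v^{-1}r^X_{ve}\tau_e,\ \sigma_v^{-1}r^Y_{ve}\sigma_e),$$
one for each incidence. It acts on $V$ and $W$ through its two components.

Consider the naturality equations for a family $F:X\to Y$. Those on the tree say that $F_a=\sigma_aF_o\tau_a^{-1}$. Those on the remaining incidences say that $F_o$ commutes with the generators of $H$. Those ending at $\bot$ hold automatically.

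Thus $F\mapsto F_o$ identifies continuous natural maps with the space $C_H(V,W)$ of continuous equivariant maps. The identification respects compact-open convergence, that is, uniform convergence on compact sets, and we use it throughout. It gives
$$\mathrm{Aff}(X,Y)=\{x\mapsto Lx+c:\ L\in\mathrm{Hom}_H(V,W),\ c\in W^H\},$$
where $W^H$ is the space of $H$-fixed vectors. The values of these maps at $x$ form the subspace
$$E(x)=\mathrm{Hom}_H(V,W)\,x+W^H.$$

The graph form of the affine barrier (source Theorem 4.2) now follows quickly.

**Corollary 4.1 (Exact graph barrier).** *We have $\mathcal A(X,Y)=\mathrm{Aff}(X,Y)$. If $X=Y\neq0$, the best uniform error of this class for $x\mapsto\|x\|^2x$ on the unit ball is $1/4$.*

*Proof.* Let $\eta:J_d\to Y$ be natural and linear, with $d\ne\bot$. Setting $c_t=\eta_t(1)$ for $t\ge d$ and $c_t=0$ otherwise defines a bias. It vanishes at every vertex other than $d$, and such a vertex exists. Its norm is constant along incidences, so $c=0$. Hence $\mathsf T(Y)=0$. Since $V$ is a single $\bot$-fibre, Theorem 3.2 makes every network affine. Conversely, every natural affine map is a layer.

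For an affine $A$ and a unit vector $v$, put $g(t)=t^3-\langle A(tv),v\rangle$. Then
$$g(1)-2g(\tfrac12)+2g(-\tfrac12)-g(-1)=\tfrac32,$$
so the error is at least $\frac32\cdot\frac16=\frac14$. The map $\frac34\mathrm{id}$ attains this bound, since its error at $\|x\|=\cos\theta$ is $|\cos3\theta|/4$. □

## 5 APPROXIMATION ERRORS AS SCALAR GATES

The distance between two equivariant maps is an invariant function. The errors of affine approximants can therefore serve as gates that select among those approximants. Write $t_+=\max(t,0)$.

**Lemma 5.1 (Blending).** *Let $f\in C_H(V,W)$, let $A_1,\dots,A_n\in\mathrm{Aff}(X,Y)$, and let $\delta>0$. Some $N\in\mathcal A_{\rm sc}(X,Y)$ satisfies*
$$\|f(x)-N(x)\|\le\min_i\|f(x)-A_i(x)\|+\delta\qquad\text{for all }x\in V.$$

*Proof.* The functions $e_i(x)=\|f(x)-A_i(x)\|$ and $e=\min_ie_i$ are continuous. They are invariant because $H$ acts orthogonally on $W$. Set
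$$q_i=\frac{(e+\delta-e_i)_+}{\sum_j(e+\delta-e_j)_+},\qquad N=\sum_iq_iA_i.\tag{2}$$
The denominator is at least $\delta$. So the $q_i$ are continuous, invariant, nonnegative, and sum to one. Since $q_i>0$ only where $e_i<e+\delta$,
$$\|f-N\|\le\sum_iq_ie_i\le e+\delta.$$

To realize $q_iA_i$ as a network, use the three layers
$$x\longmapsto(x,A_i(x))\longmapsto q_i(x)\,(x,A_i(x))\longmapsto q_i(x)A_i(x).$$
The outer layers are natural affine maps. The middle layer $(x,y)\mapsto q_i(x)(x,y)$ is continuous and $H$-equivariant, so it defines a gate on the local system $X\oplus Y$. Summing over $i$ gives $N$. □

**Theorem 5.2 (Scalar-gate closure).** *For $f\in C_H(V,W)$, put $d_f(x)=\operatorname{dist}(f(x),E(x))$. For every nonempty compact $K\subset V$,*
$$\inf_{N\in\mathcal A_{\rm sc}(X,Y)}\ \sup_K\|f-N\|=\sup_Kd_f.\tag{3}$$
*Consequently, the compact-open closure is*
$$\overline{\mathcal A_{\rm sc}(X,Y)}=\{f\in C_H(V,W):\ f(x)\in E(x)\text{ for all }x\}.\tag{4}$$
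*If $H$ is finite, the class is dense in $C_H(V,W)$ if and only if $E(x)=W^{H_x}$ for every $x$, where $H_x$ is the stabilizer of $x$.*

*Proof.* By Corollary 3.3, every network has $N(x)\in E(x)$. This gives "$\ge$" in (3).

For the reverse inequality, note that $d_f\le\|f\|$ is bounded on $K$, and take $t>\sup_Kd_f$. The open sets $\{x:\|f(x)-A(x)\|<t\}$, for $A\in\mathrm{Aff}(X,Y)$, cover $K$. Apply Lemma 5.1 to a finite subcover. The resulting network has error at most $t+\delta$ on $K$, which proves (3). Since each subspace $E(x)$ is closed, (4) follows.

By (4), density means that $E(x)$ equals the possibly larger space $M(x)=\{f(x):f\in C_H(V,W)\}$ at every $x$. It remains to show $M(x)=W^{H_x}$ for finite $H$. Equivariance gives $M(x)\subset W^{H_x}$. Given $w\in W^{H_x}$, take $\rho>0$ smaller than every nonzero distance $\|x-hx\|$, and set
$$f(y)=\frac1{\rho\,|H_x|}\sum_{h\in H}\big(\rho-\|y-hx\|\big)_+\,hw.\tag{5}$$
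This map is continuous, and reindexing the sum shows that it is equivariant. At $y=x$ only $h\in H_x$ contribute, so $f(x)=w$. □

Appendix A recovers the source paper's supplementary statements on MLP channels and average error. It also extends the stabilizer test to infinite $H$.

## 6 DISCUSSION

**Position relative to prior work.** The source paper contains the only earlier proofs of the two full theorems that we know. Table 1 lists what changes. Its proof of the affine barrier was already short. The gain there is that the trace of a bundle need not be determined, and that the same induction also bounds output directions. The larger gain is in the closure theorem. Formula (2) never solves a linear system for coefficients, so changes in $\dim E(x)$ cause no difficulty.

Table 1: The two derivations. Numbers in the middle column refer to Anonymous (2026).

| Step | Source paper | This paper |
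|---|---|---|
| Traces of sums and bundles | Computed exactly (Lemma 3.1) | Only inclusions immediate from (1) |
| Affine barrier | Induction on three-point defects (Theorem 3.2) | Freezing with $b=\bot$ |
| Output directions | A second induction (Theorem I.1) | Freezing with $b=a$ |
| Approximation | Ridge inverse, diagonalization, Dini's theorem (Lemma I.2) | Formula (2) and a finite subcover |
| Best uniform error | A further spectral and compactness argument (Lemma J.1) | The same subcover |

Several ingredients are retained from that paper. It observes that linear maps preserve the trace, that the original gates and bottom slots are constant on $\bot$-fibres, and that bundle vectors extend to biases. We also follow its reduction to holonomy, its three-layer realization of a gated term, and, in substance, its cubic error calculation and the orbit sum (5).

The approximation step can alternatively be delegated to Stone–Weierstrass theory for modules, where partition-of-unity arguments are classical (Prolla, 1977). The source paper points out such a route to (3) through Chen (2024). Liu & Kileel (2026, Proposition 1.1) obtain a related criterion for polynomial covariants by invoking a general multiplier approximation theorem. Density from a full set of polynomial covariants appears in Yarotsky (2022, Proposition 2.4). Reaching (4) by these routes takes an approximation theorem together with invariants that separate orbits. Lemma 5.1 needs neither, because its partition of unity is built from functions that are already invariant.

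**Limitations and next questions.** The weights in (2) depend on the target, as do the ridge coefficients they replace. They give no training procedure or bound on the size of a scalar network. On general posets, freezing supplies necessary conditions only. We do not revisit the source paper's multiplicity thresholds, reconstruction criterion, or experiments.

**Conclusion.** At each input, a network agrees with some natural affine map. The original gates fix that map, modulo the trace, along each bottom fibre. On graph systems, unrestricted gates can choose it almost optimally at every input.

## REPRODUCIBILITY STATEMENT

All proofs appear in full and rely on no computation. They have not been machine-checked.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REFERENCES

Anonymous. Expressivity barriers in categorical equivariant networks. Manuscript under review for ICLR 2027, 2026.

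Randall Balestriero and Richard Baraniuk. Mad Max: Affine spline insights into deep learning, 2018. arXiv:1805.06576.

Deliang Chen. The Machado–Bishop theorem in the uniform topology. *Journal of Approximation Theory*, 304:106085, 2024.

Jean Leray and Juliusz Schauder. Topologie et équations fonctionnelles. *Annales scientifiques de l'École Normale Supérieure*, 51:45–78, 1934.

Moshe Leshno, Vladimir Ya. Lin, Allan Pinkus, and Shimon Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6):861–867, 1993.

Michael Liaofan Liu and Joe Kileel. Equivariant modeling with polynomial features via minimal homogeneous generators, 2026. arXiv:2611.24896.

Yoshihiro Maruyama. Categorical equivariant deep learning: Category-equivariant neural networks and universal approximation theorems, 2025. arXiv:2511.18417.

João B. Prolla. *Approximation of Vector Valued Functions*. North-Holland, 1977.

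Dmitry Yarotsky. Universal approximations of invariant maps by neural networks. *Constructive Approximation*, 55:407–474, 2022.

## A FURTHER CONSEQUENCES OF BLENDING

### A.1 Finite scalar networks suffice

Source Theorem I.3 adds that, for finite $H$, the multipliers can be averaged MLPs. To recover this, expand the $A_i$ of (2) in a basis $B_1,\dots,B_k$ of $\mathrm{Aff}(X,Y)$. Then $N=\sum_{j=1}^kp_jB_j$ with continuous invariant $p_j$. So $k$ branches suffice at every accuracy.

We use the following theorem of Leshno et al. (1993). If $\psi:\mathbb R\to\mathbb R$ is continuous and not a polynomial, then finite linear combinations of the functions $x\mapsto\psi(\langle u,x\rangle+\theta)$ approximate every continuous real function on $V$ uniformly on compact sets.

Choose such combinations $m_j$, for instance with $\psi=\tanh$, within $\varepsilon$ of $p_j$ on the compact set $HK$. As in Yarotsky (2022), average them:
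$$\tilde p_j(x)=\frac1{|H|}\sum_{h\in H}m_j(hx).$$
Each $\tilde p_j$ is invariant and within $\varepsilon$ of $p_j$ on $K$. Replacing $p_j$ by $\tilde p_j$ changes $N$ on $K$ by at most $\varepsilon\sum_j\sup_K\|B_j\|$.

Let $S_0$ be the local system with $\mathbb R$ at every non-bottom object and identity incidence restrictions. By Section 4, each $\tilde p_j$ is a natural channel $X\to S_0$. Thus such channels, natural affine maps, and finitely many branches already achieve (3) and (4).

### A.2 Best average error

Let $\mu$ be a finite Borel measure on $V$ with compact support, and let $1\le p<\infty$. We show, as in source Lemma J.1, that
$$\inf_{N\in\mathcal A_{\rm sc}(X,Y)}\|f-N\|_{L^p(\mu)}=\|d_f\|_{L^p(\mu)}.$$

Take a dense sequence $A_1=0,A_2,\dots$ in the finite-dimensional space $\mathrm{Aff}(X,Y)$. Let $N_n$ blend its first $n$ terms with $\delta=1/n$. Corollary 3.3 and Lemma 5.1 give
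$$d_f\le\|f-N_n\|\le\min_{i\le n}\|f-A_i\|+\tfrac1n .$$
The right side tends to $d_f$ pointwise and is at most $\|f\|+1$. Hence $d_f$ is Borel, and dominated convergence gives "$\le$". The reverse inequality holds because every network has $\|f-N\|\ge d_f$ pointwise.

### A.3 The stabilizer test for infinite holonomy

Finiteness of $H$ was not used in (3), (4), or Appendix A.2. For arbitrary $H$, let $G$ be its closure in $O(V)\times O(W)$. This is a compact group, and $C_H(V,W)=C_G(V,W)$ by continuity. We claim that density holds if and only if $E(x)=W^{G_x}$ for every $x$.

As in Theorem 5.2, it suffices to show that each $w\in W^{G_x}$ lies in $M(x)$. Replace (5) by a Haar integral:
$$f_\rho(y)=\frac{\int_G(\rho-\|y-gx\|)_+\,gw\,dg}{\int_G(\rho-\|x-gx\|)_+\,dg}.$$
The denominator is positive because its integrand is continuous, nonnegative, and positive at the identity. The map $f_\rho$ is continuous and equivariant, and
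$$\|f_\rho(x)-w\|\le\max\{\|gw-w\|:\ g\in G,\ \|gx-x\|\le\rho\}.$$
The right side tends to zero with $\rho$. Indeed, $G$ is compact, and if $g_nx\to x$, then every limit point of $(g_n)$ lies in $G_x$ and so fixes $w$. Since $M(x)$ is a subspace of $W$, it is closed, and therefore $w\in M(x)$. □
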